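\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Convergence of the continuous Gauss-Newton method for polynomial systems of equations without a rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous Gauss-Newton method $\dot x=-F'(x)^{\dagger}F(x)$ for an arbitrary system of polynomial equations. With no hypothesis on the rank of $F'$, the residual or the starting point, we prove that every bounded trajectory has finite length and converges. If it is defined for all time, its limit is a least squares solution. In fact no trajectory oscillates: its coordinates belong to every maximal Hardy field. The same holds for semialgebraic gradient systems on singular sets, with constraints and with time-dependent coefficients from a Hardy field. The proof replaces the prescribed majorant function of Kantorovich's theory by a majorant constructed in a Hardy field.
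\end{abstract}

\section{Introduction}\label{sec:int}

Let $\Omega\subseteq\R^n$ be open and $F:\Omega\to\R^m$ continuously differentiable. A least squares solution of the system
\begin{equation}\label{eq:sys}
F(x)=0
\end{equation}
is a point where $F'(x)^{\dagger}F(x)=0$, the dagger denoting the Moore-Penrose inverse. The Gauss-Newton iteration $x_{k+1}=x_k-F'(x_k)^{\dagger}F(x_k)$ and its damped variants are the Euler discretizations of the {\it continuous Gauss-Newton method}
\begin{equation}\label{eq:gn}
\dot x=-F'(x)^{\dagger}F(x),
\end{equation}
see \cite{ARS,Tanabe}.

The convergence theory for singular systems is a theory of constant rank. Following H\"aussler \cite{Haussler} and \cite{HSL,LHW}, Gon\c calves and Oliveira \cite{GO} assume that the rank of $F'$ is largest at $x_0$, that the first step is small, and that
\begin{equation}\label{eq:kappa}
\|F'(y)^{\dagger}(I-F'(x)F'(x)^{\dagger})F(x)\|\le\kappa\|x-y\|,\qquad \kappa<1.
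\end{equation}
A majorant function then confines the iterates to a ball on which the rank is constant. Related regularity hypotheses are made in \cite{DK,Zeng}. We ask what the method does when all these hypotheses are removed. The iteration with full steps can cycle, and a singular zero can repel it \cite{GrO}, so the question has to be put to \eqref{eq:gn}.

For gradient flows of analytic functions, bounded trajectories converge by the theorem of \L ojasiewicz \cite{Loj}. His argument extends to descent methods whose direction makes a uniformly acute angle with the negative gradient \cite{AMA}. The Gauss-Newton direction can lose this property where the rank drops. The argument then bounds the length of $F(x(t))$, but not that of $x(t)$. If $F'$ is surjective along the trajectory, then $F(x(t))$ moves on a ray, and for polynomial $F$ finite length follows from \cite{DD}. In general, the convergence of \eqref{eq:gn} contains Thom's gradient conjecture (Remark~\ref{rem:thom}), which was proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}.

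We prove that for every polynomial system, and more generally every semialgebraic one, each trajectory of \eqref{eq:gn} either tends to infinity or converges with finite length. We obtain this from a stronger property: every semialgebraic function is eventually monotone along the trajectory.

For gradient flows this property is called non-oscillation. Grandjean and Sanz \cite{GS} proved it on analytic surfaces with an isolated singularity, and the recent preprint \cite{NO} is devoted to gradients of real analytic functions. We therefore claim no novelty for autonomous polynomial gradient flows on $\R^n$. Equation \eqref{eq:gn} needs more, because it consists of two gradient systems, one driving the other. The residual $y=F(x)$ follows a gradient flow on the singular set $F(\Omega)$, and $x$ moves orthogonally to the time-dependent fibre $F^{-1}(y(t))$, where $y(t)$ is in general transcendental. We prove a non-oscillation theorem which covers both systems, and whose conclusion can be used again as a hypothesis. To our knowledge it is new. It extends to gradient systems of any dimension Hardy's theorem \cite{Hardy} on scalar rational differential equations.

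The proof rests on the fact that these systems keep their form under the substitution $z=(y-c(t))/\rho(t)$. If $c$ and $\rho$ lie in a Hardy field and $z$ is bounded, then $z$ converges. If $y$ oscillated, we could construct such a centre $c$ and such a majorant $\rho$ of $\|y-c\|$ for which $z$ does not converge. The construction uses a deep theorem of Aschenbrenner, van den Dries and van der Hoeven \cite{ADH,ADHmax}, quoted as Lemma~\ref{lem:adh}.

Sect.~\ref{sec:not} fixes the notation and states the results that we quote. The main theorems are stated and proved in Sect.~\ref{sec:main}, and Sect.~\ref{sec:spec} gives applications.

\subsection{Notation and auxiliary results}\label{sec:not}

Norms are Euclidean, $A^*$ is the transpose of $A$, and ``eventually'' means ``for all large $t$''. We use without comment the basic facts of semialgebraic geometry over real closed fields \cite{BCR}: quantifier elimination, choice, and smooth cell decomposition.

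A {\it Hardy field} is a field of germs at $+\infty$ of differentiable real functions which is closed under differentiation. Its elements are eventually monotone and of constant sign, and it is ordered by eventual inequality. Each Hardy field lies in a maximal one. A maximal Hardy field $H$ contains $\R$ and $t$, is real closed, and is closed under exponentials, logarithms of positive elements, and primitives \cite{Ros}. By quantifier elimination, a first-order statement of ordered fields about $a\in H^d$ holds in $H$ if and only if it eventually holds for $a(t)$. In particular, semialgebraic functions of elements of $H$ belong to $H$.

We write $f\prec g$ if $f/g\to0$, and $\LL f:=\dot f/f$. A germ is {\it integrable} if $\int^\infty|f|<\infty$. In $H$, the derivative of a bounded element is integrable, and $f\prec g$ whenever $f$ is integrable and $g$ is not. The following result is needed only for unbounded trajectories.

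\begin{lemma}[Sj\"odin \cite{Sjodin}, Boshernitzan \cite{Bosh}]\label{lem:bosh}
Given a countable Hardy field $K$ and a continuous germ $D$, there is a Hardy field which contains $K$ and a germ larger than $D$.
\end{lemma}

A {\it cut} $\gamma$ of $H$ is a partition into a lower and an upper side, either of which may be empty, such that each lower element is smaller than each upper one. We write $l<\gamma<u$ for elements of the two sides, and call $[l,u]\subset H$ an interval around $\gamma$. For the cut $-\infty$ we use the intervals $(-\infty,u]$. Cuts are ordered, translated and multiplied by nonzero reals in the obvious way.

A {\it scale} is a cut $\pi>0$ such that $r\pi=\pi$ for every real $r>0$. A cut is {\it centred} if it has the form $b+\ep\pi$, with $b\in H$, $\ep=\pm1$ and $\pi$ a scale. Such a cut is unchanged by adding $f\in H$ if and only if $|f|<\pi$. A cut which is not centred is {\it immediate}.

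\begin{lemma}\label{lem:adh}
Let $\gamma$ be an immediate cut of a maximal Hardy field $H$.
\begin{itemize}
\item[{\bf i)}] For each $b\in H$ there is an interval around $\gamma$ whose length is $\prec$ its distance to $b$.
\item[{\bf ii)}] {\rm (\cite{ADH,ADHmax})} For each nonzero differential polynomial $Q$ over $H$ in one unknown, there is an interval $J$ around $\gamma$ such that $Q(f)\ne0$ and $Q(g)/Q(f)\to1$ for all $f,g\in J$.
\end{itemize}
\end{lemma}
\begin{proof}
The cut $\gamma-b$ is not invariant under doubling, so $b+d$ and $b+2d$ are on opposite sides of $\gamma$ for some $d\in H$. Let $r\in[1,2]$ be the real number at which $b+rd$ changes sides. The same argument at $b'=b+rd$ gives $d'$ such that $b'+d'$ and $b'+2d'$ are on opposite sides. The choice of $r$ forces $d'\prec d$, which proves item {\bf i}.

Item {\bf ii} is a quotation, which we locate precisely. By the main theorem of \cite{ADHmax}, $H$ is $\omega$-free and newtonian. Hence it has no proper immediate differentially algebraic asymptotic extension \cite[Theorem 14.0.2]{ADH}. Let $\hat f$ realize $\gamma$ in an elementary extension. By item {\bf i}, the set of valuations of $\hat f-b$, $b\in H$, has no largest element. By \cite[Lemma 11.4.8]{ADH}, no $Q\neq0$ vanishes at $(H,\hat f)$ in the sense of \cite[Sect.~11.4]{ADH}. The assertion is then \cite[Lemma 11.4.3]{ADH}.
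\end{proof}

\section{Convergence analysis for the continuous Gauss-Newton method}\label{sec:main}

We state the result for \eqref{eq:gn}, and then the theorem on gradient systems from which it follows. The proof first constructs the scalar majorant, then treats bounded solutions, and finally combines the two. Solutions are always locally absolutely continuous and satisfy their differential equation almost everywhere.

\begin{theorem}\label{th:gn}
Let $\Omega\subseteq\R^n$ be open and semialgebraic, and let $F:\Omega\to\R^m$ be semialgebraic and continuously differentiable. Let $x:[0,T)\to\Omega$, with $T\le\infty$, be a solution of \eqref{eq:gn}. Then the coordinates of $x(t)$, or of $x(T-1/t)$ if $T<\infty$, belong to every maximal Hardy field. Consequently:
\begin{itemize}
\item[{\bf i)}] every semialgebraic function of $x(t)$ is monotone near $T$, and the rank of $F'(x(t))$ is constant near $T$;
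\item[{\bf ii)}] either $\|x(t)\|\to\infty$, or $x$ has finite length and converges to a point $x_*$;
\item[{\bf iii)}] in the latter case, if $T=\infty$ and $x_*\in\Omega$, then $F'(x_*)^{\dagger}F(x_*)=0$.
\end{itemize}
\end{theorem}

In the next statement, subscripts denote partial derivatives.

\begin{theorem}\label{th:grad}
Let $U\subseteq\R^d\times\R^{d'}$ be open and semialgebraic, and let $P:U\to\R^n$, $G:U\to\R^m$ and $h:U\to\R$ be semialgebraic and continuously differentiable. Let the coordinates of $a(t)\in\R^d$ belong to a Hardy field. Suppose that $w(t)$ is locally absolutely continuous, $(a(t),w(t))\in U$ for large $t$, and
\begin{equation}\label{eq:grad}
y=P(a,w),\qquad G(a,w)=0,\qquad P_w^*\,\dot y=\nabla_wh+G_w^*\,\mu
\end{equation}
for some function $\mu(t)$. Then the coordinates of $y$ belong to every maximal Hardy field which contains those of $a$.
\end{theorem}

\begin{remark}
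Nothing is assumed about the ranks of $P_w$ and $G_w$ or the regularity of $\mu$. For $P=w$ and $G=0$, system \eqref{eq:grad} is $\dot w=\nabla_wh(a(t),w)$. Theorem~\ref{th:gn} fails for $C^\infty$ maps: if $m=1$ and $F>0$, then \eqref{eq:gn} is a reparametrized gradient flow, which can spiral towards a circle \cite{AMA}.
\end{remark}

\begin{remark}\label{rem:thom}
Item {\bf ii} alone implies Thom's gradient conjecture for polynomials. Let a nonconstant trajectory of $-\nabla f$ tend to $0$, where we may assume $f(0)>0$. Let $\sigma:\R^n\to S^n$ be the inverse stereographic projection. Where $f>0$, the map $f\sigma$ is an immersion, and its Gauss-Newton field is a positive multiple of $-\nabla f$. Compose $f\sigma$ with the diffeomorphism $u\mapsto u-u/\|u\|$ from $\{\|u\|>1\}$ onto $\R^n\setminus\{0\}$. The trajectory lifts to a bounded Gauss-Newton trajectory, which converges exactly when the secants of the original one converge.
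\end{remark}

\subsection{The majorant function}\label{sec:maj}

This section involves only scalar functions. Its aim is the following result.

\begin{proposition}\label{pr:maj}
Let $K$ be a countable Hardy field contained in a maximal Hardy field $H$. Let $E\subseteq[0,\infty)$ be closed and unbounded, and let $D:E\to\R$ be continuous, with $|D|$ eventually bounded by an element of $H$. Suppose that
$$
B:=\{g\in H:\ g>D \text{ eventually on } E\}
$$
has no least element. Then there is a germ $\rho$, belonging to some Hardy field which contains $K$, such that $\rho\ge D$ eventually on $E$, with equality at arbitrarily large points of $E$.

Suppose in addition that $D\ge0$, that $D$ is not eventually zero, and that $D/g\to0$ for all $g\in B$. Then we can also arrange that $D\le\rho/2$ at arbitrarily large points of $E$.
\end{proposition}

The germ $\rho$ need not lie in $H$. It will be glued from pieces of elements of $H$. Gluing Hardy field germs, and analysing a cut by iterated logarithmic derivatives, are ideas from \cite{Sjodin,Bosh,ADHgaps} and \cite[Sect.~16.1]{ADH}. What we add is the control needed to touch a given function from above.

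Let $\gamma_0$ be the cut with upper side $B$. Both of its sides are nonempty. We speak of the {\it extreme case} if the lower side has a largest element $b_0$. If then $b_0\ge D$ eventually, we take $\rho=b_0$. This cannot happen under the additional hypotheses, since $2b_0\in B$ would give $b_0\in B$. So in the extreme case we may assume that
\begin{equation}\label{eq:extreme}
D>b_0\quad\text{at arbitrarily large points of }E.
\end{equation}

For a scale $\pi$, let $\LL\pi$ be the cut with sides $\{\LL p:0<p<\pi\}$ and $\{\LL p:p>\pi\}$. This is a cut, because $\LL$ maps the positive elements onto $H$, and $0<p\prec q$ implies $\LL p<\LL q$. It is unchanged by adding an integrable element.

We define a {\it chain} of cuts. As long as $\gamma_k$ is centred, write
$$
\gamma_k=b_k+\ep_k\pi_k,\qquad\text{and put}\qquad\gamma_{k+1}:=\ep_k\LL\pi_k.
$$
The chain is either infinite or ends with an immediate cut. For a function or germ $f=f_0$, put
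\begin{equation}\label{eq:chain}
p_k:=\ep_k(f_k-b_k),\qquad f_{k+1}:=\ep_k\LL p_k,
\end{equation}
as long as $p_k>0$. On $H$, the map $\Lambda_k:f_k\mapsto f_{k+1}$ is onto, and it sends each side of $\gamma_k$ to the same side of $\gamma_{k+1}$.

By induction, the upper side of each $\gamma_k$ is nonempty and has no least element. The analogous statement holds for the lower sides, except in the extreme case. In that case $\ep_0=1$, and for $k\ge1$ we have $\gamma_k=-\infty$, $\ep_k=-1$, and we take $b_k=0$.

\begin{lemma}\label{lem:inf}
Suppose that the chain is infinite.
\begin{itemize}
\item[{\bf i)}] For each $k\ge1$ there is a non-integrable $\lambda_k\in H$ with $0<\lambda_k<\pi_k$.
\item[{\bf ii)}] Either $\pi_1>\pi_2>\cdots$, or $\pi_1>\dots>\pi_{k_0}=\pi_{k_0+1}=\cdots$ for some $k_0\ge1$. In the second case, called stationary, we may arrange that $\ep_k$ and $\lambda_k=\lambda$ do not depend on $k\ge k_0$, and that \eqref{eq:chain} reads
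\begin{equation}\label{eq:stat}
\LL p_k=\LL\lambda+p_{k+1},\qquad k\ge k_0.
\end{equation}
\item[{\bf iii)}] An element $f$ of the domain of $\Lambda_k$ approaches $\gamma_k$ from above if and only if $\Lambda_kf$ approaches $\gamma_{k+1}$ from above. Outside the extreme case, the same holds from below.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $k\ge1$, put $\pi=\pi_k$ and $\pi'=\pi_{k+1}$, and write $\LL\pi=b\pm\pi'$. Let $\iota$ be the scale whose positive lower elements are the integrable ones. Since $\gamma_k$ and $\gamma_{k+1}$ are unchanged by adding integrable elements, $\pi\ge\iota$ and $\pi'\ge\iota$.

Suppose that $\pi=\iota$. Each $g>\pi$ equals $\dot\ell$ for some $\ell\to\infty$. Then $g/\ell^2<\pi$ and $\LL g-\LL(g/\ell^2)=2g/\ell<g$, so adding $g$ changes $\LL\pi$. Hence $\pi'=\iota$. Now write $b=\LL g$ with $g>0$.

If $\LL\pi=b+\iota$, then $g$ is integrable, say $g=-\dot\delta$ with $\delta\to0$. The germ $g\delta^{-1/2}$ is integrable, but its logarithmic derivative $b-\frac12\LL\delta$ lies above $b+\iota$. If $\LL\pi=b-\iota$, then $g=\dot\ell$ with $\ell\to\infty$. The germ $g\ell^{-1/2}$ is not integrable, but its logarithmic derivative $b-\frac12\LL\ell$ lies below $b-\iota$. Both cases are contradictory, and item {\bf i} follows.

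Put $\lambda=\lambda_k$. For $p\in H$ with $p\ge\lambda$, the derivative of $\lambda/p$ is integrable, hence $\prec\lambda$. This means that
\begin{equation}\label{eq:slow}
\LL p-\LL\lambda\prec p.
\end{equation}
So $\LL\lambda<\LL\pi<\LL\lambda+p$ for every $p>\pi$, which gives $\pi'\le\pi$. If $\pi'=\pi$, then $\LL\pi$ is unchanged by adding positive elements below $\pi$, and the same inequalities give $\LL\pi=\LL\lambda+\pi$. We may then take $\ep_{j+1}=\ep_j$ and $b_{j+1}=\ep_j\LL\lambda$ for all $j\ge k$. This proves item {\bf ii}.

Finally, integration shows that $\Lambda_kf\ge\Lambda_kg+\lambda_{k+1}$ implies $f>g$. Item {\bf iii} follows, because $\Lambda_k$ is onto and preserves sides, and $\gamma_{k+1}$ is unchanged by adding $\pm\lambda_{k+1}$.
\end{proof}

The extreme case is stationary, with $k_0=1$ and $\lambda=1$. For a finite chain we need the next lemma instead.

\begin{lemma}\label{lem:glue}
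Let $\gamma$ be an immediate cut and $Q\ne0$ a differential polynomial over $H$ of order at most $r$. There are an interval $I$ around $\gamma$ and $\ell\in H$, with $\ell\to\infty$, having the following property. For $f,g\in I$ and real $C>0$, there is $T$ such that $Q\big(f+\beta(\ell)(g-f)\big)$ has no zero on $[T,\infty)$, for every smooth $\beta$ satisfying $|s^j\beta^{(j)}(s)|\le C$ for $s\ge1$ and $0\le j\le r$.
\end{lemma}
\begin{proof}
Take $J$ from item {\bf ii} of Lemma~\ref{lem:adh}. By item {\bf i} of that lemma, there is an interval $I\subset J$ around $\gamma$ whose length $|I|$ is $\prec$ its distance $\Delta$ to the endpoints of $J$. Put $\ell=(\Delta/|I|)^{1/(r+1)}$. For every real polynomial $q$ of degree at most $r$ we have $f+q(\ell)(g-f)\in J$, so
$$
Q\big(f+q(\ell)(g-f)\big)/Q(f)\to1.
$$
The left side is a polynomial of bounded degree in the coefficients of $q$. Hence the convergence is uniform on bounded sets of coefficients. At a time $t$, we may replace $\beta$ by its Taylor polynomial of degree $r$ at $\ell(t)$ without changing the value of $Q$. The coefficients of this polynomial are bounded in terms of $C$ and $r$.
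\end{proof}

\noindent{\bf Proof of Proposition \ref{pr:maj}.}
Enlarge $K$ inside $H$, keeping it countable, so that it contains all the $b_k$. If the chain is infinite, include also the $\lambda_k$, and an element between any two distinct scales $\pi_k$.

\medskip\noindent{\it Step 1: a control system.}
Fix a depth $N$, a large time $T$, and initial values $f_k(T)$ with $p_k(T)>0$, for $k<N$. Given a continuous {\it input} $v$ on $[T,\infty)$, put $f_N=v$ and solve \eqref{eq:chain} for $f_{N-1},\dots,f_0$. In the stationary case we take $N>k_0$, require $\omega:=\ep_N(v-b_N)>0$, and replace the rule $f_N=v$ by
\begin{equation}\label{eq:feed}
p_N=\min\{\omega,\ p_{N-1}/2\}.
\end{equation}
The system has two properties.
\begin{itemize}
\item[{\bf a)}] The functions $f_k$, $k<N$, exist on $[T,\infty)$. They depend continuously and nondecreasingly on the input and the initial values.
\item[{\bf b)}] Suppose that the germ of $v$ is in $H$, with $\omega>\lambda$ in the stationary case. Then $f_N=v$ eventually. Hence the germ of $f_0$ is in $H$,  on the same side of $\gamma_0$ as $v$ is of $\gamma_N$.
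\end{itemize}
For {\bf a}, note that $\ep_k\log p_k$ is an increasing function of $f_k$ whose time derivative is $f_{k+1}$. In the stationary case, apply also the comparison theorem to the scalar equation for $p_{N-1}$ given by \eqref{eq:stat} and \eqref{eq:feed}.

Property {\bf b} needs proof only in the stationary case. There \eqref{eq:slow} shows that, for large $t$, the ratio $\omega/p_{N-1}$ decreases whenever it is at most $1/2$. If it stayed above $1/2$, the positive function $\lambda/p_{N-1}$ would have derivative $-\lambda/2$, which is impossible.

\medskip\noindent{\it Step 2: the data of the stages.}
For $i=1,2,\dots$ we choose a depth $N_i$, an interval $I_i$ around $\gamma_{N_i}$, and $\ell_i\in H$ tending to infinity.

If the chain ends with $\gamma_N$, enumerate the nonzero differential polynomials over $K$ as $Q_1,Q_2,\dots$. Put $N_i=N$, and take $I_i$ and $\ell_i$ from Lemma~\ref{lem:glue} applied to $Q_1\cdots Q_i$.

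If the chain is infinite, put $\ell_i=t$ and $N_i=k_0+i$, with $k_0=1$ in the non-stationary case. By item {\bf iii} of Lemma~\ref{lem:inf}, we can take $I_i$ so small that every $f\in H$ with $f_{N_i}\in I_i$ has the following properties. For $k\le N_i$, the element $f_k$ is strictly on the same side as $\gamma_k$ of each of the first $i$ elements of a fixed enumeration of $K$. For $1\le k\le N_i$, we have $p_k>\lambda_k$.

In either case, every $f\in H$ with $f_{N_i}\in I_i$ eventually solves the control system with input $f_{N_i}$. In the stationary case this follows from \eqref{eq:slow}.

\medskip\noindent{\it Step 3: one stage.}
Stage $i$ starts with a function $g$ whose germ is in $B$ and satisfies $g_{N_i}\in I_i$. For $i=1$, choose any such $g$. Write $N=N_i$ and $\ell=\ell_i$.

Choose $u\in I_i$ with $\gamma_N<u\le g_N$, so close to $\gamma_N$ that every $f\in H$ with $f_N=u$ satisfies $f_{N_{i+1}}\in I_{i+1}$. Starting from the values of $g$ at a late time and using the input $u$, we obtain $\hat g\in B$ with $\hat g_N=u$ and $\hat g_k\le g_k$ for $k\le N$. Outside the extreme case, choose also $l\in I_i$ with $l<\gamma_N$, and $\check g\in H$ with $\check g_N=l$. In the extreme case put $l=u-M$, where the real number $M>0$ is chosen below.

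Take $T_i\ge i$ so large that all the relations between the germs just chosen hold on $[T_i,\infty)$. In particular, $\hat g>D$ on $E\cap[T_i,\infty)$. Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $L=2\ell(T_i)$, $L'\in[4L,\infty]$ and $\theta\in[0,1]$, let $f^\theta$ be the solution which starts from the values of $g$ at $T_i$, with input
$$
v^\theta=g_N+\chi(\ell/L)(u-g_N)+\theta\big[\chi(\ell/(2L))-\chi(\ell/L')\big](l-u).
$$
Then $f^\theta=g$ near $T_i$, and $l\le v^\theta\le g_N$. Since $v^0\ge u$, property {\bf a} gives $f^0\ge\hat g>D$ on $E\cap[T_i,\infty)$.

We claim that, for $L'=\infty$, we have $f^1(t_*)\le D(t_*)$ at some $t_*\in E$ with $t_*>T_i$. Outside the extreme case, this holds because $f^1\notin B$ by {\bf b}. In the extreme case, $\omega\ge M$ once $\ell\ge4L$, and then
$$
\dot p_{N-1}\ge p_{N-1}\min\{M,\ p_{N-1}/2\}.
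$$
So $p_{N-1}\ge2M$ after a time which does not depend on $M$. At any fixed later time, integration of \eqref{eq:chain} gives $p_0\to0$ as $M\to\infty$. The claim follows from \eqref{eq:extreme} for large $M$.

Now fix a finite $L'\ge\max\{4L,\ell(t_*)\}$, which does not change $f^1(t_*)$. By {\bf b}, the germ of each $f^\theta$ is in $B$ and satisfies $f^\theta_N=u$. By {\bf a}, there is $T_i'>t_*$ such that $f^\theta\ge f^1>D$ on $E\cap[T_i',\infty)$ for all $\theta$. The minimum of $f^\theta-D$ on $E\cap[T_i,T_i']$ is continuous in $\theta$, positive at $0$ and nonpositive at $1$. Choose $\theta$ at which it vanishes, and start the next stage with this $f^\theta$, at a time $T_{i+1}>T_i'$.

Let $\rho$ be equal to the chosen function of stage $i$ on $[T_i,T_{i+1}]$. Then $\rho\ge D$ on $E\cap[T_1,\infty)$, with equality at some point of each stage. Under the additional hypotheses we take $T_i\in E$ with $D(T_i)\le g(T_i)/2$. It remains to show that $\rho$ and $K$ lie in a common Hardy field.

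\medskip\noindent{\it Step 4: a finite chain.}
In stage $i$, the function $\rho_N=v^\theta$ has the form $g_N+\beta(\ell)(u-g_N)$ for $\ell\le2L$, and the form $u+\beta(\ell)(l-u)$ for $\ell\ge2L$. The bounds on $s^j\beta^{(j)}(s)$ do not depend on $L$, $L'$ or $\theta$. By Lemma~\ref{lem:glue}, we may therefore take $T_i$ so large that $\rho_N$ is of class $C^i$, and $(Q_1\cdots Q_i)(\rho_N)$ is defined and has no zero, during stage $i$. So each $Q_j(\rho_N)$ is eventually nonzero, and $\rho_N$ generates a Hardy field over $K$. Any maximal Hardy field containing this one contains $\rho$, by \eqref{eq:chain}.

\medskip\noindent{\it Step 5: an infinite chain.}
Let $\rho_k$ and $p_k$ be given by \eqref{eq:chain} for $f=\rho$. During stage $i$, property {\bf a} gives $\check g_k\le\rho_k\le g_k$ for $k<N_i$. In the extreme case we need only the upper bounds and $\rho_0>b_0$. By the choice of $I_i$, each $\rho_k$ is eventually on the same side as $\gamma_k$ of any given element of $K$. Since $\pi_k$ is a scale,
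\begin{equation}\label{eq:comp}
p_k/c\to0\ \text{ or }\ p_k/c\to\infty\quad(c\in K,\ c>0),\qquad p_k\ge\lambda_k\ \text{ eventually}\quad(k\ge1).
\end{equation}

We also have $p_{k+1}\prec p_k$ for $k\ge1$. If $\pi_{k+1}<\pi_k$, this holds because an element of $K$ separates the two scales. In the stationary case, $p_{k+1}\le p_k/2$ holds throughout stage $i$ for $k_0\le k<N_i$. Indeed, it holds at $T_i$ by \eqref{eq:slow}, it holds for $k=N_i-1$ by \eqref{eq:feed}, and it passes from $k+1$ to $k$ because
$$
\LL(p_{k+1}/p_k)=p_{k+2}-p_{k+1}\le-p_{k+1}/2.
$$
As $p_{k+1}\ge\lambda$ eventually, the last inequality also shows that $p_{k+1}/p_k\to0$.

Consider a monomial $W=c\prod p_k^{n_k}$, with $c\in K$ positive and finitely many integer exponents, not all zero. Let $j$ be the least index with $n_j\ne0$. By \eqref{eq:chain},
$$
\LL W=c'\pm n_j\,p_{j+1}(1+o(1)),\qquad c'\in K.
$$
By \eqref{eq:comp}, $\LL W$ eventually has constant sign and absolute value at least $\lambda_{j+1}/2$. So $W\to0$ or $W\to\infty$. Consequently, every nonzero polynomial over $K$ in the $p_k$ has a dominant term, and is eventually nonzero. The ring $K[p_0,p_1,\dots]$ contains $\rho$ and is closed under differentiation. Its field of fractions is the required Hardy field. \qed

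\subsection{Bounded solutions}\label{sec:bdd}

From now on we assume the hypotheses of Theorem~\ref{th:grad}. Step 1 of the next proof is Kurdyka's desingularization argument \cite{Kur}. The other steps adapt it to time-dependent data.

\begin{proposition}\label{pr:bdd}
If $y$ is bounded, then $\int^\infty\|\dot y\|\,dt<\infty$.
\end{proposition}
\begin{proof}
Let $H$ be a maximal Hardy field containing the coordinates of $a$. We repeatedly use the following fact.
\begin{itemize}
\item[$(*)$] If a semialgebraic subset of $H$ consists of integrable elements, then their absolute values have a common integrable bound.
\end{itemize}
Indeed, these absolute values form a bounded semialgebraic set. It has a supremum in $H$, and one of its elements is at least half of that supremum.

Let $\|y\|\le R$. Denote by $Z(t)$ the set of triples $\zeta=(w,\xi,\mu)$ such that $(a(t),w)\in U$ and, at this point,
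$$
G=0,\qquad\|P\|\le R,\qquad P_w^*\xi=\nabla_wh+G_w^*\mu.
$$
Let $Z$ be the set defined over $H$ by the same formula. We regard $P$, $h$, $\xi$ and
$$
\tau:=(h_a+\mu^*G_a-\xi^*P_a)\,\dot a
$$
as functions of $\zeta$. If $\zeta(t)\in Z(t)$ and its component $w$ is differentiable, the chain rule and $G=0$ give
\begin{equation}\label{eq:energy}
\dot h=\langle\xi,\dot P\rangle+\tau.
\end{equation}
Similarly, $dh=\langle\xi,dP\rangle$ along curves in a fixed set $Z(t)$. For $\zeta\in Z$, the coordinates of $P$ are bounded elements of $H$, so $\|\dot P\|$ is integrable.

\medskip\noindent{\it Step 1: desingularization.}
Let $\psi(t,s)$ be the infimum of $\|\xi\|$ over those $\zeta\in Z(t)$ with $h=s$, where $\inf\emptyset=\infty$. A semialgebraic choice $s\mapsto\zeta_s\in Z(t)$ with $h(\zeta_s)=s$ satisfies
\begin{equation}\label{eq:talweg}
1\le\|\xi(\zeta_s)\|\,\|\partial_sP(\zeta_s)\|
\end{equation}
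for all but finitely many $s$. In a semialgebraic family of such choices, the curves $P(\zeta_s)$ have uniformly bounded length. This is because their coordinates are bounded by $R$ and have a bounded number of intervals of monotonicity. If $\psi(t,\cdot)$ vanished on an interval, choices with $\|\xi\|<\delta$ would contradict \eqref{eq:talweg} as $\delta\to0$. Thus $\psi(t,\cdot)$ has finitely many zeros.

Away from these zeros, choose $\zeta_s$ with $\|\xi\|\le2\psi$. Let $\varphi(t,\cdot)$ be the continuous function which vanishes at $-\infty$, and has derivative $2\sum_i|\partial_sP_i(\zeta_s)|$ on $h(Z(t))$ and $0$ elsewhere. Piecewise, it is a constant plus a signed sum of the functions $2P_i(\zeta_s)$. Hence $\varphi$ is semialgebraic over $H$, and for some real $C$,
$$
0\le\varphi\le C,\qquad \varphi_s\psi\ge1\ \text{ on $h(Z)$, outside a finite set.}
$$

Here and below, the finite exceptional set consists of {\it levels} $s_1<\dots<s_r$ in $H$, and we enlarge it when necessary. The parameters of $\varphi$ eventually stay in one cell of any cell decomposition. So, after adding levels, $\varphi$ is jointly $C^1$ in $(t,s)$ on the bands between the levels, for large $t$, and $\varphi_t$ is semialgebraic over $H$. Being monotone and continuous in $s$, the function $\varphi$ is also jointly continuous across the levels.

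\medskip\noindent{\it Step 2: the effect of time dependence.}
There is an integrable $e\in H$, $e>0$, such that for $\zeta,\eta\in Z$,
\begin{align}
|\tau(\zeta)-\tau(\eta)|&\le e\,(\|\xi(\zeta)\|+\|\xi(\eta)\|)&&\text{if } h(\zeta)=h(\eta),\label{eq:e1}\\
|\varphi_t+\varphi_s\tau(\zeta)|&\le\tfrac12e\,\varphi_s\|\xi(\zeta)\|&&\text{at } s=h(\zeta)\notin\{s_1,\dots,s_r\}.\label{eq:e2}
\end{align}
By $(*)$, it is enough to find $e$ for each fixed $\zeta$ and $\eta$. For \eqref{eq:e1}, subtract the two identities \eqref{eq:energy}. For \eqref{eq:e2}, use
\begin{equation}\label{eq:phit}
\varphi_t+\varphi_s\tau=\tfrac{d}{dt}\,\varphi(t,h(\zeta))-\varphi_s\langle\xi,\dot P\rangle.
\end{equation}
The first term on the right is integrable, and $\varphi_s\|\xi\|\ge1$.

\medskip\noindent{\it Step 3: a Lyapunov function.}
Let $\Phi$ be continuous in $s$ and zero at $s=-\infty$, with $\Phi_s=\varphi_s$ where $\psi\ge e$, and $\Phi_s=1/e$ where $\psi<e$. It is semialgebraic over $H$. Since $0\le\Phi_s\le\varphi_s$, we have $0\le\Phi\le C$. Add levels so that $\Phi$ has the same regularity as $\varphi$, and only one of the two alternatives occurs on each band. Below, $e_1$ and $e_2$ are sufficiently large integrable elements of $H$.

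On a band where $\psi\ge e$, the difference $\Phi-\varphi$ is a bounded element of $H$. By \eqref{eq:e2},
$$
\Phi_t+\Phi_s(\|\xi\|^2+\tau)\ge\varphi_s\|\xi\|\,(\|\xi\|-e/2)-e_1\ge\tfrac12\|\xi\|-e_1.
$$
On a band where $\psi<e$, each value of $h$ is attained by some $\eta$ with $\|\xi(\eta)\|<e$. For all such $\eta$, identity \eqref{eq:phit} for $\Phi$ and $(*)$ give $|\Phi_t+\Phi_s\tau(\eta)|\le e_1$. By \eqref{eq:e1}, every $\zeta$ with the same value of $h$ satisfies
$$
\Phi_t+\Phi_s(\|\xi\|^2+\tau)\ge\|\xi\|^2/e-\|\xi\|-e-e_1\ge\|\xi\|-2e-e_1.
$$
If $h(\zeta)=s_j$, we apply \eqref{eq:energy} and $(*)$ directly. Altogether, for large $t$ and all $\zeta\in Z(t)$,
\begin{align}
\Phi_t+\Phi_s(\|\xi\|^2+\tau)&\ge\tfrac12\|\xi\|-e_2&&\text{if } h(\zeta)\notin\{s_1(t),\dots,s_r(t)\},\label{eq:ly1}\\
|\tau-\dot s_j|&\le e_2\|\xi\|&&\text{if } h(\zeta)=s_j(t).\label{eq:ly2}
\end{align}

\medskip\noindent{\it Step 4: integration.}
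Along the solution, $(w,\dot y,\mu)\in Z(t)$ almost everywhere. So $s(t):=h(a(t),w(t))$ satisfies $\dot s=\|\dot y\|^2+\tau$. Put
$$
V(t)=\Phi(t,s(t)),\qquad V_j(t)=\Phi(t,s_j(t)),\qquad \nu=\tfrac12\|\dot y\|-e_2-\textstyle\sum_j|\dot V_j|.
$$
Each $V_j$ is a bounded element of $H$, so $\dot V_j$ is integrable. Off the closed sets $Y_j=\{t:s(t)=s_j(t)\}$, inequality \eqref{eq:ly1} gives $\nu\le\dot V$ almost everywhere. Almost everywhere on $Y_j$ we have $\dot s=\dot s_j$. There \eqref{eq:ly2} gives $\|\dot y\|\le e_2$, and hence $\nu\le\dot V_j$.

Let $[t_1,t_2]$ meet at most one of these sets, say $Y_j$. The continuous function $V-V_j$ vanishes on $Y_j$. Integrate $\nu-\dot V_j$ over $Y_j$ and over its complementary intervals, and add. This gives
$$
\int_{t_1}^{t_2}\nu\,dt\le V(t_2)-V(t_1).
$$
By subdivision, the same inequality holds on every compact interval of large times. Its right side is at most $C$, and the proposition follows.
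\end{proof}

\subsection{Convergence}\label{sec:conv}

We first apply Proposition~\ref{pr:bdd} in a moving frame.

\begin{lemma}\label{lem:frame}
Suppose that $\rho>0$ and the coordinates of $a(t)$ and of $c(t)\in\R^n$ belong to one Hardy field. If $z=(y-c)/\rho$ is bounded, then it converges.
\end{lemma}
\begin{proof}
Take $(a,c,\dot c,\rho,\dot\rho)$ as the parameter, and put
$$
\tilde P=\frac{P-c}{\rho},\qquad
\tilde h=\frac{h}{\rho^2}-\frac{\langle\dot c,\tilde P\rangle}{\rho}-\frac{\dot\rho}{2\rho}\|\tilde P\|^2,\qquad
\tilde\mu=\frac{\mu}{\rho^2}.
$$
Since $\dot z=(\dot y-\dot c-\dot\rho z)/\rho$, system \eqref{eq:grad} gives $\tilde P_w^*\dot z=\nabla_w\tilde h+G_w^*\tilde\mu$. So Proposition~\ref{pr:bdd} applies to $z=\tilde P$.
\end{proof}

\begin{lemma}\label{lem:dir}
Let $H$ be a maximal Hardy field containing the coordinates of $a$ and a germ larger than $\|y\|$. For each $c\in H^n$, either $y=c$ eventually, or there is a positive $\rho\in H$ such that $(y-c)/\rho$ converges to a nonzero vector.
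\end{lemma}
\begin{proof}
Suppose that $D=\|y-c\|$ is not eventually zero. Let $B$ be the set of elements of $H$ which eventually exceed $D$. If $D/\rho$ does not tend to zero for some $\rho\in B$, Lemma~\ref{lem:frame} gives the assertion.

Otherwise $B$ is closed under halving. So all the hypotheses of Proposition~\ref{pr:maj} hold, with $E$ a half-line and $K$ generated by the coordinates of $a$ and $c$ and their derivatives. For the resulting $\rho$, the function $\|y-c\|/\rho$ is eventually at most $1$. It equals $1$ at arbitrarily large times, and is at most $1/2$ at arbitrarily large times. This contradicts Lemma~\ref{lem:frame}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:grad}.}
Let $K$ be any countable Hardy field containing the coordinates of $a$. We first show that some Hardy field contains $K$ and the coordinates of $y$. By Lemma~\ref{lem:bosh}, we may assume that $K$ contains a germ larger than $\|y\|$.

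Choose $S\subseteq\{1,\dots,n\}$, as large as possible, for which there are a countable Hardy field $K'\supseteq K$ and elements $c_i\in K'$, $i\in S$, such that the closed set
$$
E=\{t\ge t_0:\ y_i(t)=c_i(t)\ \text{ for all } i\in S\}
$$
is unbounded. The empty set $S$ has this property. Let $H\supseteq K'$ be a maximal Hardy field.

For $i\notin S$, the set of elements of $H$ which eventually exceed $y_i$ on $E$ has a least element $c_i$. Otherwise Proposition~\ref{pr:maj}, applied to $K'$ and the restriction of $y_i$ to $E$, would allow us to add $i$ to $S$. For every positive $\rho\in H$ and real $\delta>0$, it follows that $c_i-\delta\rho\le y_i<c_i$ at arbitrarily large times. Therefore
$$
\liminf_{t\to\infty}|y_i-c_i|/\rho=0,\qquad i=1,\dots,n,
$$
the case $i\in S$ being clear. So $(y-c)/\rho$ cannot converge to a nonzero vector. By Lemma~\ref{lem:dir}, $y=c$ eventually, and thus $y\in H^n$.

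Now let $H_0$ be any maximal Hardy field containing the coordinates of $a$. The coefficients of a differential polynomial over $H_0$ lie in some $K$ as above. Hence its value at $y$ is eventually zero or eventually nonzero. So $y$ generates a Hardy field over $H_0$, and $y\in H_0^n$ by maximality. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:gn}.}
If $T<\infty$, replace $x(t)$ by $x(T-1/t)$. Then $\dot x=-\alpha F'(x)^{\dagger}F(x)$, where $\alpha=1$ or $\alpha=t^{-2}$. Let $H$ be any maximal Hardy field. We apply Theorem~\ref{th:grad} twice, both times with $w=x$.

Since $A^*AA^{\dagger}=A^*$, the residual $y=F(x)$ satisfies
\begin{equation}\label{eq:normal}
F'(x)^*\dot y=F'(x)^*F'(x)\dot x=-\alpha F'(x)^*F(x).
\end{equation}
This is \eqref{eq:grad} with $a=\alpha$, $P=F(w)$, $G=0$ and $h=-a\|F(w)\|^2/2$. Hence $F(x(t))\in H^m$.

We may now take the germ $a(t):=F(x(t))$ as the parameter. Since $A^{\dagger}$ and $A^*$ have the same image, there is $\mu(t)$ with
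$$
F(x)-a=0,\qquad \dot x=F'(x)^*\mu.
$$
This is \eqref{eq:grad} with $P=w$, $G=F(w)-a$ and $h=0$. Hence $x\in H^n$.

Semialgebraic functions of $x$, including the rank of $F'(x)$, therefore belong to $H$. This gives item {\bf i}. Item {\bf ii} holds because the coordinates of $x$ are eventually monotone. In the situation of item {\bf iii}, the coordinates of $\dot x$ are integrable elements of $H$, so $\dot x\to0$. Taking the limit in \eqref{eq:normal} gives $F'(x_*)^*F(x_*)=0$. This proves item {\bf iii}, since $A^*$ and $A^{\dagger}$ have the same kernel. \qed

\section{Special cases}\label{sec:spec}

We give three consequences of Theorems~\ref{th:gn} and \ref{th:grad}.

\subsection{Convergence result for polynomial systems}

\begin{corollary}
Let $F:\R^n\to\R^m$ be polynomial, and let $\Omega_0$ be the dense open set where $F'$ has its largest rank. For $x_0\in\Omega_0$, let $x:[0,T)\to\Omega_0$ be the maximal solution of \eqref{eq:gn} starting at $x_0$. Exactly one of the following holds:
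\begin{itemize}
\item[{\bf i)}] $\|x(t)\|\to\infty$;
\item[{\bf ii)}] $T<\infty$, and $x$ converges with finite length to a point outside $\Omega_0$;
\item[{\bf iii)}] $T=\infty$, and $x$ converges with finite length to a least squares solution of \eqref{eq:sys}, which need not lie in $\Omega_0$.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:gn} with $\Omega=\R^n$. The vector field is analytic on $\Omega_0$, so a maximal solution cannot converge to a point of $\Omega_0$ in finite time.
\end{proof}

\subsection{Convergence result for regularized methods}

For $\delta=0$, the next equation is the continuous Levenberg-Marquardt method. For $\delta=1$, it is the continuously regularized Gauss-Newton method \cite{ARS}. Admissible parameters include $\lambda(t)=t^{-q}$ with real $q>0$, $e^{-t}$ and $1/\log t$.

\begin{corollary}
Let $F:\R^n\to\R^m$ be polynomial, $\bar x\in\R^n$ and $\delta\in\{0,1\}$. Let $\lambda>0$ belong to a Hardy field and tend to zero. Then every bounded solution on a half-line of
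$$
\big(F'(x)^*F'(x)+\lambda I\big)\dot x=-F'(x)^*F(x)-\delta\lambda(x-\bar x)
$$
has finite length and converges to a least squares solution of \eqref{eq:sys}.
\end{corollary}
\begin{proof}
The equation is \eqref{eq:grad} with $a=(\lambda,\dot\lambda)$, $G=0$ and
$$
P=\big(F(w),\sqrt\lambda\,w\big),\qquad h=-\tfrac12\|F(w)\|^2-\tfrac12\delta\lambda\|w-\bar x\|^2+\tfrac14\dot\lambda\|w\|^2.
$$
So the coordinates of $\sqrt\lambda\,x$, and hence those of $x$, lie in any maximal Hardy field containing $\lambda$. Thus $x$ has finite length and $\dot x\to0$. Now take the limit in the equation.
\end{proof}

\subsection{Non-oscillation of gradient flows on singular sets}

The manifold in the next result need not be closed. A trajectory may therefore converge to an arbitrary singular point of its closure.

\begin{corollary}
Let $M\subseteq\R^n$ be a semialgebraic $C^2$ submanifold, with the induced metric, and let $f:M\to\R$ be semialgebraic and $C^1$. For every solution $y:[0,T)\to M$ of $\dot y=\nabla_Mf(y)$ and every semialgebraic set $X$, either $y(t)\in X$ for all $t$ near $T$, or $y(t)\notin X$ for all $t$ near $T$. If $y$ is bounded and not constant near $T$, then it converges, and its secant and tangent directions have limits.
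\end{corollary}
\begin{proof}
Let $P$ be the nearest-point retraction onto $M$ of a small open semialgebraic neighbourhood of $M$. At points of $M$, its derivative is the orthogonal projection onto the tangent space. Change time as in the proof of Theorem~\ref{th:gn}. Then \eqref{eq:grad} holds with $w=y$, $G=0$ and $h=\alpha f\circ P$. So the coordinates of $y$ and $\dot y$ lie in a maximal Hardy field, which gives all the assertions.
\end{proof}

\section{Final remarks}

For polynomial systems, the rank condition, inequality \eqref{eq:kappa} and the smallness of the first step are not needed for a bounded Gauss-Newton trajectory to converge. Such hypotheses keep their other roles: they confine the method to a ball, keep it away from points of lower rank, permit full steps, and give explicit rates. Our results provide none of these.

We have not treated analytic systems which are not semialgebraic. Our argument would require a version of Lemma~\ref{lem:adh} for Hardy fields closed under restricted analytic functions. It would also be useful to determine which step size rules make the damped iteration inherit the convergence of \eqref{eq:gn}.

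\end{document}
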